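# Nonconvex-Nonconcave Minimax Learning Needs as Many Samples as Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithmic stability gives dimension-free generalization bounds for minimax algorithms, including decentralized stochastic gradient descent ascent (D-SGDA). In convex-concave problems these bounds yield population guarantees. We prove that in smooth nonconvex-nonconcave problems no algorithm has a dimension-free population guarantee, even for first-order stationarity and with unlimited computation and communication. Suppose each player chooses a point in the unit ball of $\mathbb R^d$, the losses have root-mean-square Lipschitz and smoothness constants at most $L$, and the population game is $\rho$-weakly-convex-weakly-concave. With $N$ samples, the optimal stationarity error is
$$\Theta\Big(L/\sqrt N+\min\{\rho,\;L\sqrt{d/N}\}\Big).$$
Linear dependence of the sample size on $d$ is also necessary when every loss is $L$-Lipschitz and $L$-smooth. Consequently, when $d\ge N$, no algorithm can be both stable and accurate on the training objective for all such games. The construction also shows that finding a stationary point with exact derivatives takes $2^{\Theta(d)}$ queries, even at constant Euclidean radius, smoothness and accuracy.

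## 1 Introduction

Generative adversarial networks, adversarial training and multi-agent reinforcement learning lead to stochastic games of the form
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y):=\mathbb E_{\xi\sim\mathcal D}[f(x,y;\xi)].\tag{1}$$
In decentralized training, $m$ agents hold $n$ samples each. Their $N=mn$ samples define an empirical objective $F_S$. One wants to know when training on $F_S$ gives an approximate solution of (1).

Zhu, Shen, Du and Tao [1] study this question for D-SGDA through algorithmic stability, following centralized analyses in [2, 3]. Stability is attractive because its bounds do not involve the number of parameters. In the convex-concave case, [1] combines such bounds with optimization error to control population risk. In the nonconvex-nonconcave (NC-NC) case it bounds only a generalization gap. This leaves a basic question open:

> Can some algorithm, on some network, find an approximate local equilibrium of a smooth NC-NC population game from a number of samples independent of the dimension?

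The answer is yes for convex-concave games [4], smooth nonconvex minimization [5] and nonconvex-concave games [6]. Known hardness results for NC-NC games concern computation, and do not constrain a learner that can inspect every sampled loss everywhere.

We show that the answer is no, and determine the optimal rate. Table 1 lists the results.

**Table 1.** Main results. WC-WC means weakly-convex-weakly-concave, and risk is the first-order primal-dual risk of Definition 2. "Uniform" means that every loss is $L$-Lipschitz and $L$-smooth.

| Case | Measure | Bound |
|---|---|---|
| $\rho$-WC-WC | optimal population risk | $\Theta(L/\sqrt N+\min\{\rho,L\sqrt{d/N}\})$ [Thm. 1] |
| NC-NC | optimal population risk | $\Theta(L\min\{1,\sqrt{d/N}\})$ [Thm. 1] |
| NC-NC, uniform | population risk of any algorithm | $\Omega(L\min\{1,d/N\})$ [Thm. 2] |
| NC-NC, uniform, $d\ge N$ | empirical risk$/L$ + argument stability | $\Omega(1)$ [Thm. 3] |
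| NC-NC, exact derivatives | queries at small constant accuracy | $2^{\Theta(d)}$ [Thm. 4] |

Our contributions are the following.

- *The optimal statistical rate.* We match upper and lower bounds up to absolute constants, for all $d$, $N$ and $\rho$. To our knowledge, this is the first proof that stationarity in smooth games has dimension-dependent sample complexity.
- *A limit on stability analysis.* No choice of algorithm, learning rate or topology gives both stability and small empirical risk on all smooth NC-NC games with $d\ge N$.
- *Hard games with absolute constants.* We construct games whose approximate stationary points all reveal the end of an exponentially long hidden curve. Radius, smoothness and accuracy do not depend on $d$.

## 2 Related Work

**Stability and generalization.** The stability approach goes back to [7, 8]. For minimax problems, it covers weak and strong primal-dual risks [2, 3] and the primal gap in nonconvex-concave games [9]. Bassily, Guzmán and Menart [10] obtain nearly optimal strong risk for convex-concave games. Decentralized methods are treated in [1, 11], and biased gradient methods in [12]. Lei [13] shows that stability controls the difference between empirical and population gradients. None of these works gives a population guarantee for general NC-NC games.

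**Dimension dependence.** Uniform convergence of gradients gives dimension-dependent upper bounds [14, 15]. Shalev-Shwartz et al. [16] and Feldman [17] show that empirical minimizers can need many samples in convex problems that other algorithms solve without dimension dependence. We borrow their device of including exponentially many components by independent coin flips. Our lower bound applies to all algorithms.

**Hardness of minimax problems.** Hirsch, Papadimitriou and Vavasis [18] embed long paths in vector fields to prove fixed-point query lower bounds. Rubinstein [19] uses codes to obtain constant accuracy in Euclidean norm. Lemma 2 is a smooth version of these constructions. Such fields need not be descent-ascent fields of any function.

Daskalakis, Skoulakis and Zampetakis [20] prove hardness for minimax problems with jointly constrained players. For product constraints, Bernasconi and Castiglioni [21] prove PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender [22] prove an exponential query lower bound. Both work on hypercubes. As far as we know, they do not cover constant Euclidean radius, smoothness and accuracy.

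We take from [21] the idea of using two hard instances, with the inner one switched on and off and combined with quadratic terms of both signs. Our periodic form of this device, Lemma 3, needs only one inner instance. This keeps the dimension linear and the constants absolute.

## 3 Problem Formulation

### 3.1 Basic Assumptions

**Notations.** Norms are Euclidean. The sets $\mathcal X,\mathcal Y$ are unit balls in $\mathbb R^d$, and $\mathcal Z=\mathcal X\times\mathcal Y$ has diameter less than $3$. For $z=(x,y)$, write
$$g(z;\xi)=(\nabla_xf(z;\xi),-\nabla_yf(z;\xi)).$$
Its population and sample means are $G(z)$ and $G_S(z)$. Let $L(\xi)$ be the smallest number such that, on $\mathcal Z$,
$$\|g(z;\xi)\|\le L(\xi),\qquad \|g(z;\xi)-g(z';\xi)\|\le L(\xi)\|z-z'\|.$$

**Assumption 1 (Mean-square regularity).** $\mathbb E\,L(\xi)^2\le L^2$.

**Assumption 2 (Uniform regularity).** $L(\xi)\le L$ for every $\xi$.

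**Definition 1 (Weak convexity-concavity).** The game is $\rho$-WC-WC if $F(x,y)+\frac\rho2(\|x\|^2-\|y\|^2)$ is convex in $x$ and concave in $y$.

**Remark 1.** Assumption 2 is the Lipschitz and smoothness condition of [1], with a common constant. It implies Assumption 1. We take $0\le\rho\le L$. The case $\rho=0$ is convex-concave, and $\rho=L$ imposes no further restriction.

### 3.2 Learning Algorithms

All $N=mn$ samples are drawn independently from $\mathcal D$. We identify a sample with its loss function. An *algorithm* is any randomized map $\mathcal A$ from $N$ loss functions to $\mathcal Z$. This includes D-SGDA and every other decentralized method, on any graph and for any number of iterations. Allowing different distributions at different agents enlarges the problem class, so our lower bounds also apply there.

### 3.3 Population Risk

An NC-NC game need not have a saddle point, so we linearize the primal-dual gap.

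**Definition 2 (First-order primal-dual risk).** The population and empirical risks are
$$\Delta(z)=\max_{z'\in\mathcal Z}\langle G(z),z-z'\rangle,\qquad \Delta_S(z)=\max_{z'\in\mathcal Z}\langle G_S(z),z-z'\rangle.$$

Both are nonnegative, and each has a zero by Brouwer's theorem. Every local Nash equilibrium has $\Delta=0$. Under Assumption 1, $\Delta$ is $4L$-Lipschitz and at most $3L$. Also,
$$|\Delta(z)-\Delta_S(z)|\le3\|G(z)-G_S(z)\|.\tag{2}$$

### 3.4 Algorithmic Stability

**Definition 3 (Argument stability).** An algorithm is $\epsilon$-argument stable on a family of losses if $\mathbb E_{\mathcal A}\|\mathcal A(S)-\mathcal A(S')\|\le\epsilon$ whenever datasets $S,S'$ from that family differ in one sample.

The decentralized definition in [1] permits one change at every agent, and so implies this one.

## 4 Theoretical Results

Throughout, $c,C,d_0,N_0$ denote positive absolute constants. Proofs are in Appendices B–D.

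### 4.1 Results on the Weakly-Convex-Weakly-Concave Case

**Theorem 1 (Optimal population risk).** For all $d,N\ge1$ and $0\le\rho\le L$,
$$c\left(\frac L{\sqrt N}+\min\Big\{\rho,L\sqrt{\frac dN}\Big\}\right)\le\inf_{\mathcal A}\sup_{\mathcal D}\mathbb E\,\Delta(\mathcal A(S))\le C\left(\frac L{\sqrt N}+\min\Big\{\rho,L\sqrt{\frac dN}\Big\}\right).$$
The supremum is over distributions satisfying Assumption 1 whose population game is $\rho$-WC-WC.

**Remark 2.** **(i) Bound analysis.** Let the target risk be $\varepsilon\le cL$. The sample complexity is $\Theta(L^2/\varepsilon^2)$ when $\rho\le c\varepsilon$, and $\Theta(dL^2/\varepsilon^2)$ when $\rho\ge C\varepsilon$. Nonconvexity a constant factor above the target accuracy therefore costs the full factor $d$.

**(ii) Comparison.** The upper bound comes from two familiar strategies: regularize the game until it is convex-concave, or solve the empirical game and use uniform convergence. The main contribution is the lower bound, which shows that the better of these two is always optimal.

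**(iii) Topology influence.** The lower bound holds even after pooling all data. The upper bound is available on any connected network by pooling. Topology can change the cost of learning, but not this statistical limit.

### 4.2 Results on the Nonconvex-Nonconcave Case

**Theorem 2 (Uniformly regular losses).** Let $d\ge d_0$, $N\ge1$ and $0\le\rho\le L$. For every algorithm there is a finitely supported distribution satisfying Assumption 2, with a $\rho$-WC-WC population game, such that
$$\mathbb P\Big(\Delta(\mathcal A(S))\ge c\min\{\rho,\;Ld/N\}\Big)\ge1-e^{-cd}.$$

Taking $\rho=L$, Theorems 1 and 2 show that the sample complexity at small constant accuracy is $\Theta(d)$ under the regularity conditions of [1].

**Theorem 3 (Stability versus optimization).** Let $d\ge N\ge N_0$. For every algorithm there is a distribution satisfying Assumption 2 for which at least one of the following holds:

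a. $\mathbb E\,\Delta_S(\mathcal A(S))\ge cL$;

b. $\mathcal A$ is not $c$-argument stable on the support of the distribution.

**Remark 3.** Dimension-free stability bounds for NC-NC games can be true, as they are for an algorithm that barely moves. Theorem 3 shows that they cannot be paired with a general convergence guarantee.

**Theorem 4 (Query complexity).** Let $d\ge d_0$. Suppose a randomized algorithm makes at most $e^{cd}$ queries, each returning the value and all derivatives of $F$ at a point. There is an infinitely differentiable, $L$-Lipschitz, $L$-smooth game on $\mathcal Z$ for which its output has $\Delta\ge cL$ with probability at least $1-e^{-cd}$. Conversely, $e^{Cd}$ gradient queries always suffice to find a point with $\Delta<cL$.

**Remark 4 (Proof idea).** We first build a vector field that is small only near the end of an exponentially long curve. It is a gradient plus a push along the curve. The push cannot be the gradient of a bounded function, because its integral along the curve is exponentially large.

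A second curve removes this obstacle. It gives a periodic family of games whose value increases with the phase at every approximate stationary point, except those near that curve's end. Tying the phase to position on the first curve supplies the push.

Finally, each sample keeps each link of each curve with probability $1/2$. With fewer than $cd$ samples, exponentially many links are never seen. The learner cannot distinguish the true ends from the resulting false ones.

## 5 Conclusion

We determined the optimal statistical rate for stationarity in smooth stochastic games. When both players face nonconvex problems, uniform convergence is optimal in the worst case. Dimension-free population guarantees for D-SGDA, or any other method, must therefore use structure beyond Lipschitz continuity and smoothness.

**Limitations.** Under Assumption 2 we settle the dependence on $d$ at constant accuracy, but leave a gap between $dL/\varepsilon+L^2/\varepsilon^2$ and $dL^2/\varepsilon^2$ samples for smaller $\varepsilon$. The rate under Assumption 1 has no gap. Our constants are not optimized, and the hard games do not describe particular neural architectures.

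# Appendix

## A Notation

All constants, including those in $O(\cdot)$, are absolute. A smooth map is *tame* if its norm and the operator norms of its derivatives are bounded by constants depending only on the order of the derivative. Sums, products and compositions preserve tameness. A fixed smooth radial cutoff that is constant near the origin is tame in every dimension. All cutoffs take values in $[0,1]$.

Let $k=\lfloor d/2\rfloor$. Two independent uniform vectors in $\{\pm k^{-1/2}\}^k$ have inner product larger than $1/32$ in absolute value with probability at most $2e^{-k/2048}$. By a union bound, there is $c_0\in(0,1)$ with the following property. For $d\ge d_0$ we can fix $4M+4$ unit vectors in $\mathbb R^k$, where
$$M\ge e^{4c_0d},$$
whose pairwise inner products are at most $1/32$ in absolute value. By Gershgorin's theorem, every combination of at most $16$ of them satisfies
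$$\tfrac12\sum a_i^2\le\Big\|\sum a_iv_i\Big\|^2\le\tfrac32\sum a_i^2.\tag{3}$$

## B Important Lemmas

### B.1 A Long Curve

Put $\ell=4M+3$. List the fixed vectors in any order as $v_2,\dots,v_{\ell+2}$, and set $v_i=v_2$ for $i<2$.

Let $\phi(t)=\exp(-1/(4-t^2))$ for $|t|<2$, and let $\phi=0$ elsewhere. Fix a smooth function $r$ with $r(t)=t$ for $t\le1$, $r'(t)>0$ for $t<5$, and $r(t)=2$ for $t\ge5$. Define
$$\gamma(t)=r(t)\frac{\sum_i\phi(t-i)v_i}{\|\sum_i\phi(t-i)v_i\|},\qquad -2<t<\ell+1.$$
Then $\|\gamma\|\le2$, and $\gamma(t)=tv_2$ for $t\le1$. For $t\ge1$ we have $\|\gamma\|\ge1$ and $\langle\gamma,\gamma'\rangle\ge0$.

**Lemma 1 (Tube coordinates).** There is an absolute $r_0\in(0,1/50]$ such that the points
$$w=\gamma(t)+\nu,\qquad \nu\perp\gamma'(t),\qquad\|\nu\|<5r_0,$$
form an open set $U$, and each $w\in U$ has one such representation. On $U$, the maps $\nu(w)$ and $\nabla t(w)$ are tame. The vector $\nabla t$ is a positive multiple of $\gamma'(t)$, with norm bounded below by an absolute constant. Where $\nu\ne0$, we have $\nabla\|\nu\|=\nu/\|\nu\|$.

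*Proof.* At most four terms of the sum defining $\gamma$ are nonzero. Its denominator is bounded below by (3), so $\gamma$ is tame. We claim that
$$\|\gamma(t)-\gamma(t')\|\ge c\min\{1,|t-t'|\}.\tag{4}$$

First consider the fixed model curve $\gamma_0$ on $[-2,\infty)$ obtained from an infinite orthonormal sequence $v_2,v_3,\dots$. It is injective and has nonzero derivative. For $t<5$, this follows from $r'>0$ and the sign and norm of $\gamma_0(t)$. For $t\ge5$, the support of $\gamma_0(t)$ locates $t$ in an interval $[j,j+1]$. On that interval the coordinate ratio $\phi(t-j-1)/\phi(t-j)$ has positive derivative, because $(\log\phi)''<0$.

For $t\ge5$, increasing $t$ by one shifts the coordinates. Compactness therefore gives (4) for $\gamma_0$ when $|t-t'|\le10$. When $|t-t'|>10$, the supports are disjoint and one point has norm $2$, so (4) holds again.

Let $B$ be the linear map sending the orthonormal vectors to the actual $v_i$. The map $a\mapsto\|a\|Ba/\|Ba\|$, extended by $0$ at $0$, sends $\gamma_0$ to $\gamma$. By (3), it is bi-Lipschitz with absolute constants on every coordinate subspace of dimension at most $8$. This proves (4), and hence $\|\gamma'\|\ge c$.

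Take $r_0$ small. If $t,t'$ both represent $w$, then (4) gives $|t-t'|=O(r_0)$. Between them, the function $\langle w-\gamma,\gamma'\rangle$ has derivative
$$-\|\gamma'\|^2+\langle w-\gamma,\gamma''\rangle\le-c^2/2.$$
It vanishes at both points, so $t=t'$. The implicit function theorem shows that $U$ is open and
$$\nabla t=\frac{\gamma'(t)}{\|\gamma'(t)\|^2-\langle\nu,\gamma''(t)\rangle}.$$
Repeated differentiation gives tameness. Finally, $\nabla(\|\nu\|^2/2)=\nu-\langle\nu,\gamma'\rangle\nabla t=\nu$. ∎

The *end* of the curve is the set $E=\{w\in U:t(w)>\ell\}$.

### B.2 A Field That Is Small Only at the End

Fix a smooth nondecreasing step $\chi_0$ that equals $0$ on $(-\infty,-2/3]$ and $1$ on $[-1/3,\infty)$. Put $\chi(t)=\chi_0(t)-\chi_0(t-1)$. For coefficients $\beta_i\in[0,2]$, let
$$\chi_\beta(t)=\sum_{i=-1}^{\ell}\beta_i\chi(t-i).$$
When all coefficients equal one, $\chi_{\mathbf 1}$ is nondecreasing on $(-\infty,\ell]$ and equals $1$ on $[-1,\ell]$.

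Choose $A_0$ with $A_0\|\nabla t\|\ge3$ on $U$. Fix three smooth profiles on $[0,\infty)$:

- $\alpha_-\ge0$ equals $A_0$ on $[0,1]$ and vanishes on $[1.4,\infty)$.
- $\alpha_+\ge0$ equals $1$ on $[2,3]$ and vanishes outside $(1.6,4)$.
- $D\le0$ is nondecreasing, is constant near $0$, vanishes on $[3,\infty)$, and has $D'\ge4r_0$ on $[1,2]$.

With $s=\|\nu\|/r_0$, define on $U$
$$D_\beta=\chi_\beta(t)D(s),\qquad A_\beta^\pm=\chi_\beta(t)\alpha_\pm(s),\qquad W_\beta=\nabla D_\beta+(A_\beta^+-A_\beta^-)\nabla t.$$
These have compact support in $U$. Their extensions by zero are tame and vanish for $\|w\|\ge3$.

**Lemma 2 (Nonvanishing field).** There is $c_1\in(0,1]$ such that, for all $\kappa\ge1$ and $w\notin E$,
$$V_\kappa(w):=w+\nabla D_{\mathbf 1}(w)+\kappa(A_{\mathbf 1}^+-A_{\mathbf 1}^-)(w)\nabla t(w)$$
has norm at least $c_1$. In particular, $\|w+W_{\mathbf 1}(w)\|\ge c_1$ outside $E$.

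*Proof.* Outside $U$ we have $V_\kappa(w)=w$. There $\|w\|\ge5r_0$, since $U$ contains the open ball of that radius.

On $U\setminus E$, put $\tau=\gamma'/\|\gamma'\|$ and, when $\nu\neq0$, $\hat\nu=\nu/\|\nu\|$. Lemma 1 gives
$$\langle V_\kappa,\tau\rangle=\langle\gamma,\tau\rangle+\big(\chi_{\mathbf 1}'D+\kappa\chi_{\mathbf 1}(\alpha_+-\alpha_-)\big)\|\nabla t\|,$$
$$\langle V_\kappa,\hat\nu\rangle=\langle w,\hat\nu\rangle+\chi_{\mathbf 1}D'/r_0.$$

Suppose $t\le1$, so the curve is straight. If $s\ge1$, the second expression is at least $\|\nu\|\ge r_0$. If $s\le1$, the first is at most $t-3\chi_{\mathbf 1}(t)\le-1$.

Suppose $1\le t\le\ell$. Then $\chi_{\mathbf 1}=1$ and $0\le\langle\gamma,\tau\rangle\le2$. There are four cases.

- If $s\le1$, then $\langle V_\kappa,\tau\rangle\le2-3=-1$.
- If $1\le s\le2$, then $\langle V_\kappa,\hat\nu\rangle\ge-3+4=1$.
- If $2\le s\le3$, then $\langle V_\kappa,\tau\rangle\ge\|\nabla t\|$.
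- If $s\ge3$, then $V_\kappa=w+\kappa\alpha_+\nabla t$ and $\langle w,\nabla t\rangle\ge0$. Hence $\|V_\kappa\|\ge\|w\|\ge0.9$. ∎

### B.3 A Periodic Family of Games

Take a second curve of the same kind. Write $E'$ for its end and $W'_{\beta'}$ for its field. For $\zeta=(p,u)\in\mathbb R^k\times\mathbb R^k$, let $Q(\zeta)=\langle p,u\rangle$.

Fix tame maps $\sigma:\mathbb R^k\to\mathbb R^k$ and $\psi:\mathbb R^k\to[0,\infty)$ such that:

- $\sigma(u)=u$ for $\|u\|\le1$, $\sigma(u)=0$ for $\|u\|\ge2$, and $\|\sigma(u)\|\le\|u\|$;
- $\psi(u)=\|u\|^2/2$ for $\|u\|\le2$, and $\psi(u)\ge1/2$ for $\|u\|\ge1$.

**Lemma 3 (Periodic family with increasing value).** There are absolute constants $\delta,c_2>0$ and fixed smooth $1$-periodic functions $a,b,h$ with the following property. Set
$$\Gamma_{\beta'}(\theta,\zeta)=Q(\zeta)+a(\theta)\langle W'_{\beta'}(p),\sigma(u)\rangle+b(\theta)\psi(u)+h(\theta).$$
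If $p\notin E'$ and $\|\nabla_\zeta\Gamma_{\mathbf 1}(\theta,\zeta)\|\le\delta$, then $\partial_\theta\Gamma_{\mathbf 1}(\theta,\zeta)\ge c_2$.

*Proof.* Let $K\ge1$ be chosen below. In one period, let $(a,b)$ traverse the rectangle
$$(1,-K)\to(1,K)\to(0,K)\to(0,-K)\to(1,-K).$$
It moves monotonically on each side, with all derivatives zero at the corners. Assume $\delta<c_1/2$, $p\notin E'$ and $\|\nabla_\zeta\Gamma_{\mathbf 1}\|\le\delta$. On each side we bound
$$I=\dot a\,\langle W'_{\mathbf 1}(p),\sigma(u)\rangle+\dot b\,\psi(u),$$
where dots denote derivatives in $\theta$.

*First side.* Here $a=1$ and $\dot b\ge0$, so $I\ge0$. If $|b|\le c_1/2$ and $\|u\|\le1$, Lemma 2 gives
$$\|\nabla_u\Gamma_{\mathbf 1}\|=\|p+W'_{\mathbf 1}(p)+bu\|\ge c_1/2>\delta.$$
Thus $|b|\le c_1/2$ forces $\psi(u)\ge1/2$. Fix a smooth bump $\varphi$ with values in $[0,1]$, support in $[-c_1/2,c_1/2]$ and integral at least $c_1/2$. Then $I\ge\frac12\varphi(b)\dot b$ on this side.

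*Second and fourth sides.* Here $b=\pm K$ is constant. If $\langle W'_{\mathbf 1}(p),\sigma(u)\rangle\ne0$, then $\|p\|\le3$ and $\|u\|\le2$. In that case $\nabla_u\Gamma_{\mathbf 1}=\pm Ku+O(1)$, so $\|u\|=O(1/K)$. Hence $I\ge-C_1|\dot a|/K$, where $C_1\ge1$ does not depend on $K$.

*Third side.* Here $a=0$, so $\nabla_p\Gamma_{\mathbf 1}=u$. Hence $I\ge-|\dot b|\delta^2/2$.

Let $I_0(\theta)$ equal $\frac12\varphi(b)\dot b$ on the first side, $-C_1|\dot a|/K$ on the second and fourth, and $0$ on the third. It is smooth and periodic. With $K=16C_1/c_1$, its mean satisfies
$$\bar I_0\ge c_1/4-2C_1/K=c_1/8.$$
Choose a periodic $h$ with $\dot h=\bar I_0-I_0$. This does not affect $\nabla_\zeta\Gamma$. Then
$$\partial_\theta\Gamma_{\mathbf 1}=I+\dot h\ge c_1/8-\max|\dot b|\,\delta^2/2.$$
For small enough $\delta$, this is at least $c_2:=c_1/16$. ∎

### B.4 The Hard Game

Use orthogonal coordinates $w,p,u\in\mathbb R^k$, together with leftover coordinates $x_0,y_0$, defined by
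$$x=\Big(w,\frac{p+u}{\sqrt2},x_0\Big),\qquad y=\Big(\frac{p-u}{\sqrt2},y_0\Big).$$
Then
$$F_0(z):=\tfrac12(\|x\|^2-\|y\|^2)=\tfrac12\|w\|^2+Q(\zeta)+\tfrac12(\|x_0\|^2-\|y_0\|^2).$$

Since $\Gamma_{\beta'}-Q$ is tame, we can fix $R\ge1$ with $\|\nabla_\zeta(\Gamma_{\beta'}-Q)\|\le R/2$. Let $\omega_1$ be a radially nondecreasing cutoff equal to $0$ for $\|\zeta\|\le R$ and $1$ for $\|\zeta\|\ge2R$. Let $\omega_2$ be a cutoff equal to $1$ for $\|\zeta\|\le2R$ and $0$ for $\|\zeta\|\ge3R$. For a positive integer $\Lambda$, define
$$P_{\beta,\beta'}=D_\beta(w)-(1-\omega_1(\zeta))Q(\zeta)+\frac{\omega_2(\zeta)}{c_2\Lambda}\sum_{\pm}A_\beta^\pm(w)\,\Gamma_{\beta'}(\pm\Lambda t(w),\zeta).\tag{5}$$
The last term is zero for $w\notin U$.

**Lemma 4 (Location of stationary points).** There are an absolute integer $\Lambda$ and $c_3>0$ such that $\|\nabla(F_0+P_{\mathbf 1,\mathbf 1})\|\ge c_3$ whenever $w\notin E$ and $p\notin E'$.

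*Proof.* Write $\widetilde F=F_0+P_{\mathbf 1,\mathbf 1}$. At each $w$, at most one of $A_{\mathbf 1}^\pm(w)$ is nonzero. Let $A$ be their sum, and evaluate $\Gamma=\Gamma_{\mathbf 1}$ at the corresponding phase $\pm\Lambda t(w)$. Since $\Gamma$ is bounded on the support of $\omega_2$,
$$\nabla_w\widetilde F=w+\nabla D_{\mathbf 1}+\frac{\omega_2\,\partial_\theta\Gamma}{c_2}(A_{\mathbf 1}^+-A_{\mathbf 1}^-)\nabla t+O(1/\Lambda),\tag{6}$$
$$\nabla_\zeta\widetilde F=\nabla(\omega_1Q)+\frac A{c_2\Lambda}\nabla_\zeta(\omega_2\Gamma).\tag{7}$$

The derivative $\partial_\theta\Gamma$ is bounded, so (6) differs from $V_1(w)$ by $O(A)+O(1/\Lambda)$. Choose $a_0>0$ so that the first error is at most $c_1/4$ when $A\le a_0$. Choose $\Lambda$ so that the second is at most $c_1/4$ and the last term of (7) has norm at most $1$.

If $A\le a_0$, Lemma 2 gives $\|\nabla_w\widetilde F\|\ge c_1/2$. Now suppose $A>a_0$.

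*Case $\|\zeta\|\ge2R$.* Since $\|\nabla Q\|=\|\zeta\|$, equation (7) gives $\|\nabla_\zeta\widetilde F\|\ge2R-1\ge1$.

*Case $R\le\|\zeta\|\le2R$.* Writing $\omega_1'$ for the radial derivative, we have
$$\langle\nabla(\omega_1Q),\nabla Q\rangle=\omega_1\|\zeta\|^2+2\omega_1'Q^2/\|\zeta\|\ge0.$$
Also $\langle\nabla_\zeta\Gamma,\nabla Q\rangle\ge\|\zeta\|^2/2$. Thus (7) gives $\|\nabla_\zeta\widetilde F\|\ge a_0R/(2c_2\Lambda)$.

*Case $\|\zeta\|\le R$.* If $\|\nabla_\zeta\Gamma\|>\delta$, then (7) has norm at least $a_0\delta/(c_2\Lambda)$. Otherwise Lemma 3 gives $\kappa:=\partial_\theta\Gamma/c_2\ge1$. Then (6) is within $c_1/4$ of $V_\kappa(w)$, and Lemma 2 applies. ∎

With $\Lambda$ fixed, all the functions $P_{\beta,\beta'}$ are tame. Choose an absolute $R'\ge1+\sup(|P_{\beta,\beta'}|+\|\nabla P_{\beta,\beta'}\|)$. Let $\omega_3$ be a radial cutoff equal to $1$ for $\|z\|\le R'$ and $0$ for $\|z\|\ge R'+2$, with $\|\nabla\omega_3\|\le1$. Put $R_*=2(R'+2)$ and
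$$f_{\beta,\beta'}(z)=R_*^{-2}\,(F_0+\omega_3P_{\beta,\beta'})(R_*z).$$
Let $w(z)$ and $p(z)$ denote the $w$ and $p$ coordinates of $R_*z$.

**Lemma 5 (Properties of the game).** There are absolute constants $C_*,c_*>0$ such that:

a. Every $f_{\beta,\beta'}$ is $C_*$-Lipschitz and $C_*$-smooth on $\mathcal Z$.

b. The function $f_{\beta,\beta'}$ is affine in each of $\beta$ and $\beta'$ separately.

c. For the game $f_{\mathbf 1,\mathbf 1}$, the inequality $\Delta(z)<c_*$ implies $w(z)\in E$ or $p(z)\in E'$.

*Proof.* Parts a and b follow from tameness and (5).

Outside the ball of radius $R'$, the gradient of $F_0+\omega_3P_{\mathbf 1,\mathbf 1}$ has norm at least $1$. Together with Lemma 4, this gives $\|G(z)\|\ge\min\{1,c_3\}/R_*$ whenever $w(z)\notin E$ and $p(z)\notin E'$.

For such a point with $\|z\|\le1/2$, take $z'=z-G(z)/(2\|G(z)\|)\in\mathcal Z$ to get $\Delta(z)\ge\|G(z)\|/2$. If $\|z\|\ge1/2$, then $G(z)=z$, and $z'=0$ gives $\Delta(z)\ge1/4$. ∎

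### B.5 Hiding the Ends

Partition the fixed vectors into $M+1$ ordered *blocks* of four. An ordering $\mathsf B_0,\dots,\mathsf B_M$ of the blocks defines a curve through
$$\mathsf B_j=(v_{4j+2},\dots,v_{4j+5}).$$
Keep $\mathsf B_0,\mathsf B_1$ fixed and order the other blocks uniformly at random. Do this independently for the two curves.

For $2\le j\le M$, *link $j$* consists of the terms of $\chi_\beta$ with indices $i=4j,\dots,4j+3$. We give these four terms a common coefficient. The remaining terms, with $i\le7$, depend only on $\mathsf B_0,\mathsf B_1$ and always have coefficient one. We use two facts.

**Locality.** On the support of link $j$, the functions $t-4j$, $\nu$ and $\nabla t$ are determined by the ordered pair $(\mathsf B_{j-1},\mathsf B_j)$, through formulas that do not involve $j$. The same is true of the support itself. The phase $\pm\Lambda t$ in (5) matters only modulo one, and $\Lambda$ is an integer. Hence $f_{\beta,\beta'}$ is determined by listing, for each curve, the block pairs with nonzero coefficient and their coefficients. The positions of the links along the curves are not needed.

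**Separation.** Call a point *near* a set of blocks if it is within $1/10$ of a vector of norm $2$ in their span. Every point in the support of link $j$ is near $\{\mathsf B_{j-1},\mathsf B_j\}$. Every point of the end is near $\{\mathsf B_M\}$. A point cannot be near two disjoint sets of at most two blocks each, because by (3) the corresponding vectors have squared distance at least $8/3$.

Given the two orderings, a *basic sample* is $f_{\beta,\beta'}$ with all link coefficients independent and uniform on $\{0,2\}$. By Lemma 5b, its mean is $f_{\mathbf 1,\mathbf 1}$.

**Lemma 6 (Indistinguishable ends).** Let $z$ be the output of any algorithm given $n'\ge0$ independent basic samples. Over the orderings, the samples and the algorithm,
$$\mathbb P\big(w(z)\in E\text{ or }p(z)\in E'\big)\le2^{n'+2}/M.$$

*Proof.* Consider one curve. Mark each of its $M-1$ randomly ordered blocks with the $n'$ coefficients of the link entering it. The marks are independent and uniform on $\{0,2\}^{n'}$, and are independent of the ordering.

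Call a block *dark* if its mark is zero. Cut the ordering just before every dark block. This gives an initial segment and $J$ further segments, where $J\sim\operatorname{Bin}(M-1,2^{-n'})$.

For each curve, reveal all marks, the initial segment and the unordered set of further segments. By locality, this determines the samples. Conditional on it, all $J!$ orders of the further segments are equally likely. When $J\ge1$, the last block is therefore uniform among $J$ distinct candidates.

By separation, $w(z)$ is near at most one single block. Thus
$$\mathbb P(w(z)\in E)\le\mathbb E\frac1{\max\{1,J\}}\le\mathbb E\frac2{J+1}\le\frac{2^{n'+1}}M.$$
The last step uses $\mathbb E(J+1)^{-1}=(1-(1-\pi)^M)/(M\pi)$ for $J\sim\operatorname{Bin}(M-1,\pi)$. The same bound holds for the second curve. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 2 and the Lower Bound in Theorem 1

Assume $d\ge d_0$ and $\rho>0$. Let $q=\min\{1,c_0d/N\}$ and $\mu>0$. Given the orderings, define $\mathcal D$ as follows. With probability $1-q$ the loss is zero. Otherwise it is $\mu/q$ times a basic sample. By Lemma 5,
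$$F=\mu f_{\mathbf 1,\mathbf 1},\qquad L(\xi)\le C_*\mu/q,\qquad\mathbb E\,L(\xi)^2\le C_*^2\mu^2/q.$$
The function $F$ is $C_*\mu$-smooth, so it is $\rho$-WC-WC whenever $C_*\mu\le\rho$.

The number $n'$ of nonzero losses is $\operatorname{Bin}(N,q)$ and is independent of the orderings. Condition on their positions. Lemmas 5c and 6 then give, for every algorithm,
$$\mathbb P\big(\Delta(\mathcal A(S))<c_*\mu\big)\le\frac{4\,\mathbb E2^{n'}}M=\frac{4(1+q)^N}M\le4e^{-3c_0d}.$$
For large enough $d_0$, this is at most $e^{-c_0d}\le1/2$. By averaging, the bound holds for some fixed pair of orderings.

Taking $\mu=\min\{\rho,Lq\}/C_*$ ensures Assumption 2 and proves Theorem 2, which is trivial for $\rho=0$. Taking $\mu=\min\{\rho,L\sqrt q\}/C_*$ ensures Assumption 1 and gives
$$\mathbb E\,\Delta(\mathcal A(S))\ge c\min\{\rho,L\sqrt{d/N}\}.\tag{8}$$

For the other term, use the classical two-point argument. Let $f(z;\xi)=L\xi x_1$, where $\xi\in\{-1,1\}$ has mean $\pm\theta$ and $\theta=1/(4\sqrt N)$. The two risks are $L\theta(1\pm x_1)$, and they sum to $2L\theta$. The Kullback–Leibler divergence between the two dataset laws is at most $3N\theta^2$. By Pinsker's inequality their total variation distance is at most $1/2$. One of the two expected risks is therefore at least $L/(8\sqrt N)$.

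This bound holds for every $d$ and $\rho$. It also implies (8), with a smaller constant, when $d<d_0$. Combining the two bounds completes the proof. ∎

### C.2 Proof of Theorem 3

We use a simple form of the connection between stability and gradients in [13]. Suppose Assumption 2 holds and $\mathcal A$ is $\epsilon$-argument stable. Put $e_i(z)=g(z;\xi_i)-G(z)$. Each $e_i$ is bounded by $2L$ and is $2L$-Lipschitz, so $\langle e_i,e_j\rangle$ is $8L^2$-Lipschitz.

Let $S^i$ be $S$ with $\xi_i$ replaced by an independent copy. For $i\ne j$, the sample $\xi_i$ is independent of $(\mathcal A(S^i),\xi_j)$. Hence
$$\mathbb E\langle e_i(\mathcal A(S^i)),e_j(\mathcal A(S^i))\rangle=0.$$
Replacing $\mathcal A(S^i)$ by $\mathcal A(S)$ changes this expectation by at most $8L^2\epsilon$. Expanding $\|N^{-1}\sum_ie_i\|^2$ and using (2) gives
$$\mathbb E\,\Delta(\mathcal A(S))\le\mathbb E\,\Delta_S(\mathcal A(S))+3L\sqrt{4/N+8\epsilon}.$$
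For $d\ge N\ge d_0$, Theorem 2 with $\rho=L$ provides a distribution for which the left side is at least an absolute constant times $L$. If $N_0$ is large and $c$ is small, alternatives a and b cannot both fail. ∎

### C.3 Proof of Theorem 4

Take $F=(L/C_*)f_{\mathbf 1,\mathbf 1}$ with random orderings. A *question* about a block reveals its predecessor and successor on one curve.

Each derivative query can be answered with at most two questions per curve. Consider its coordinate $w$. If $w$ is near no pair of blocks, no link contributes. Otherwise choose one pair that it is near, and ask about both blocks. By separation, every link whose support contains $w$ uses one of these blocks. Treat $p$ in the same way. Locality then determines all derivatives of $F$ at the query.

For the final output, ask on each curve about the single block it is near, if there is one. An algorithm with $T$ queries thus asks at most $2T+1$ questions per curve. By Lemma 5c, it achieves $\Delta<c_*L/C_*$ only if some question is about a last block.

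Until that happens, the answers consist only of adjacencies, which join the blocks into chains. Each question reduces the number of chains by at most two. So there are at least $M-4T-3$ chains other than the initial one, and their conditional order is uniform. The next question is about the last block with probability at most $1/(M-4T-3)$. For $T\le e^{c_0d}$ and large $d_0$, the success probability is at most
$$\frac{2(2T+1)}{M-4T-3}\le e^{-c_0d}.$$
Averaging gives a fixed hard game.

For the upper bound, $\Delta$ has a zero, is $4L$-Lipschitz, and can be evaluated from one gradient. It suffices to search a $(c/8)$-net of $\mathcal Z$, which can be chosen with $e^{O(d)}$ points. ∎

## D Proof of the Upper Bound in Theorem 1

We give algorithms with expected risks $O(L\sqrt{d/N})$ and $O(\rho+L/\sqrt N)$. Using the one with the smaller bound proves the theorem.

### D.1 Empirical Stationary Points

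Output a zero of $\Delta_S$. By (2), its risk is at most
$$3\sup_{z\in\mathcal Z,\ \|e\|\le1}\langle G(z)-G_S(z),e\rangle.$$
The function $(z,e)\mapsto\langle g(z;\xi),e\rangle$ is $\sqrt2L(\xi)$-Lipschitz and vanishes at $e=0$. Its index set lies in a ball of radius $2$ in $\mathbb R^{4d}$. Symmetrization and Dudley's entropy bound show that the expected supremum is at most
$$\frac C{\sqrt N}\,\mathbb E\Big(\frac1N\sum_iL(\xi_i)^2\Big)^{1/2}\int_0^2\sqrt{4d\log(1+4/s)}\,ds=O\big(L\sqrt{d/N}\big).$$

### D.2 Regularization

This part combines recursive regularization [23, 24] with variance reduction [25]. Write $\|X\|_{\rm rms}=(\mathbb E\|X\|^2)^{1/2}$. Set
$$H(z)=G(z)+\rho z,\qquad h(z;\xi)=g(z;\xi)+\rho z.$$
The operator $H$ is monotone, and $\mathbb E\|h(z;\xi)-h(z';\xi)\|^2\le4L^2\|z-z'\|^2$.

Fix an integer $J\ge0$ and let $\lambda_j=2^{j-J}L$ for $0\le j\le J$. We maintain a point $a_j\in\mathcal Z$ and an estimate $\hat h_j=H(a_j)+e_j$. Start with $a_0=0$, and let $\hat h_0$ be the mean of $h(0;\xi)$ over $4^J$ samples. Then $\|e_0\|_{\rm rms}\le\lambda_0$. Define
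$$H_j(z)=H(z)+e_j+\sum_{i\le j}\lambda_i(z-a_i).$$
This operator is $\lambda_j$-strongly monotone and $4L$-Lipschitz. Let $z_j\in\mathcal Z$ be the unique point with
$$\langle H_j(z_j),z_j-z\rangle\le0\quad\text{for all }z\in\mathcal Z.\tag{9}$$
Put $\delta_j=\|a_j-z_j\|_{\rm rms}$, so $\delta_0\le2$.

**One stage.** Condition on the past. A fresh sample gives the unbiased estimate
$$h(z;\xi)-h(a_j;\xi)+\hat h_j+\sum_{i\le j}\lambda_i(z-a_i)$$
of $H_j(z)$, with variance at most $4L^2\|z-a_j\|^2$. Starting from $a_j$, take projected steps against this estimate with step size $\eta=\lambda_j/(1024L^2)$. By (9), $z_j$ is fixed by the exact projected step. So a step from $z$ to $z^+$ satisfies
$$\begin{aligned}\mathbb E\|z^+-z_j\|^2&\le(1-2\eta\lambda_j+24\eta^2L^2)\|z-z_j\|^2+8\eta^2L^2\|a_j-z_j\|^2\\&\le(1-\eta\lambda_j)\|z-z_j\|^2+\frac{\eta\lambda_j}{128}\|a_j-z_j\|^2.\end{aligned}$$
After $O(L^2/\lambda_j^2)$ steps we obtain $a_{j+1}$ with
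$$\|a_{j+1}-z_j\|_{\rm rms}\le\delta_j/8,\qquad\|a_{j+1}-a_j\|_{\rm rms}\le9\delta_j/8.$$
To form $\hat h_{j+1}$, add to $\hat h_j$ the mean of $h(a_{j+1};\xi)-h(a_j;\xi)$ over fresh samples. With $O(L^2/\lambda_j^2)$ samples,
$$\|e_{j+1}-e_j\|_{\rm rms}\le\lambda_j\delta_j/8.$$

**Contraction.** Put $a'=a_{j+1}-(e_{j+1}-e_j)/\lambda_{j+1}$, so that $H_{j+1}(z)=H_j(z)+\lambda_{j+1}(z-a')$. Adding (9) for $j$ and $j+1$ and using monotonicity gives
$$\langle z_{j+1}-a',z_{j+1}-z_j\rangle\le0.$$
Hence $\|z_{j+1}-a'\|\le\|z_j-a'\|$, and
$$\delta_{j+1}\le\frac{\delta_j}8+\frac{2\|e_{j+1}-e_j\|_{\rm rms}}{\lambda_{j+1}}\le\frac{\delta_j}4.$$
Summing geometric series gives $\|e_J\|_{\rm rms}=O(\lambda_0)$ and $\|z_J-a_i\|_{\rm rms}=O(4^{-i})$.

**Output.** Return $a_J$. By (9) and the Lipschitz continuity of $\Delta$,
$$\mathbb E\,\Delta(a_J)\le4L\delta_J+3\Big(\sqrt2\rho+\|e_J\|_{\rm rms}+\sum_{i\le J}\lambda_i\|z_J-a_i\|_{\rm rms}\Big)=O(\rho+L2^{-J}).$$
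The algorithm uses at most $C4^J$ samples. Choosing the largest $J$ with $C4^J\le N$ gives risk $O(\rho+L/\sqrt N)$. If $N<C$, the same bound follows from $\Delta\le3L$. ∎
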